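# What Prior Knowledge Is Worth in Active Learning: A Two-Point Characterization for Every Convex Loss and Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Mahdavi and Jin asked whether an active learner can beat the minimax rate under Tsybakov noise if a convex loss is well specified and the norm of its linear minimizer is known. We characterize the label complexity of this problem for every calibrated convex loss, every input distribution and every number of unlabeled examples per label, both with and without the norm. It equals the cost of distinguishing the hardest *pair* of weight vectors, up to a factor $\tilde O(d^2)$ in the number of labels and a nearly unavoidable factor $O(\sqrt d)$ in the accuracy. Knowing the norm has just one effect: the two vectors must have equal length. It follows that the norm is essentially worthless under orthogonally invariant distributions. We also show that the exponential regime in the original analysis is empty. The original idea is nevertheless correct. For every Tsybakov exponent $\kappa>1$, we give a convex loss and a distribution for which the norm reduces the label complexity from polynomial in $1/\varepsilon$ to $O(\log(1/\varepsilon))$.

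## 1 Introduction

Under the Tsybakov condition with exponent $\kappa>1$, the minimax excess risk of active learning with $n$ labels is no smaller than order $n^{-\kappa/(2\kappa-2)}$ [5]. Exponential savings therefore require further information. Zhang, Mahdavi and Jin [24] proposed a natural source of it: suppose that a linear function $\mathbf w_*^\top\mathbf x$ minimizes a convex risk among all measurable functions, and that $\|\mathbf w_*\|$ is known. They bounded the number of labels needed to find the direction of $\mathbf w_*$ to accuracy $\varepsilon$. Their bound is logarithmic in $1/\varepsilon$ if a certain exponent is nonpositive. This leaves open what the label complexity actually is, and how much of any gain is due to the norm.

We answer both questions, with no regularity assumption on the loss or the distribution. Suppose that $m$ unlabeled examples are available per label. Let $J_m(\mathbf w,\mathbf w')$ be the expected squared Hellinger distance between the labels under $\mathbf w$ and $\mathbf w'$, at the most informative of $m$ random examples. Let $I_m(\varepsilon)$ be its infimum over pairs whose directions are more than $\varepsilon$ apart. If the norm is known, only pairs of equal length are admitted. We prove that the label complexity $N_m$ satisfies

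$$
N_m(\varepsilon/2)\ \gtrsim\ \frac1{I_m(\varepsilon)},\qquad N_m(42\sqrt d\,\varepsilon)\ \lesssim\ \frac{d^2}{I_m(\varepsilon)}\log\frac{dm}{I_m(\varepsilon)} .
$$

The first inequality is Le Cam's bound, and it applies even to a learner who has been told that the answer is one of two given vectors. Our main result is the second inequality, which says that this extra information hardly helps. In fixed dimension, the bounds match up to one logarithm and a constant rescaling of $\varepsilon$. The same formula covers passive learning ($m=1$), noiseless labels, logistic regression, nonsmooth losses, and singular or heavy-tailed distributions.

The norm is the main obstacle in the proof, because it confines $\mathbf w_*$ to a sphere, which is not convex. We overcome it with a geometric lemma: every well-spread measure on a sphere has two well-separated points of large Tukey depth *and equal length*.

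## 2 Related Work

Minimax rates over noise classes are studied in [5, 13], and margin-based methods for linear classifiers in [2, 3]. Hanneke and Yang [14] give upper bounds for well-specified surrogate losses in terms of the disagreement coefficient. Sharp results are available for smooth likelihoods [6] and for linear and logistic models under Tsybakov noise [12]. Zhou, Price and Nguyen [26] handle Lipschitz links on any finite bounded pool whose points can be relabeled. For $L_2$ prediction error, they use $\tilde O(d^2\,\mathrm{poly}(\mathrm{OPT}))$ labels, where OPT is the optimal label complexity. Our error criterion is that of [24], so the results are not directly comparable. Our bound is nearly linear in the optimum, identifies it explicitly, allows discontinuous links, and labels each example once.

Donoho and Liu [10] showed that two-point bounds are attainable for linear functionals of convex families of distributions; see also [22]. The decision-estimation coefficient [11, 7] extends this theory to interaction, through a variational problem over the whole model class. Our families of distributions are not convex. For such families, two-point bounds can fail badly even in passive location estimation [8].

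We borrow several ideas. Eliminating far-apart pairs of hypotheses is the basis of Dasgupta's splitting index [9]. Learning halfspaces by cutting at central points goes back to Maass and Turán [20]. Square roots of likelihood ratios are a standard tool [25]. That a jump in a regression function can be located exponentially fast is the principle of noisy binary search [16, 19]. To our knowledge, the two-point characterization, the equal-length lemma and the separation in Theorem 2 are new.

## 3 Assumptions

### 3.1 Notations

Let $d\ge2$, let $\mathcal P_X$ be any distribution on $\mathbb R^d$, and let labels lie in $\{-1,+1\}$. We write $\bar{\mathbf w}=\mathbf w/\|\mathbf w\|$, with $\bar{\mathbf 0}$ an arbitrary unit vector. The separation of two vectors is

$$
\Delta(\mathbf w,\mathbf w')=\min\{\|\mathbf w\|,\|\mathbf w'\|\}\,\|\bar{\mathbf w}-\bar{\mathbf w}'\| .
$$

It is at most $\|\mathbf w-\mathbf w'\|$, with equality when the lengths agree.

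The squared Hellinger distance between Bernoulli laws is

$$
h(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}.
$$

Its square root is a metric, and $h(p,p')$ increases as $p'$ moves away from $p$. Also $(p-p')^2/2\le h(p,p')\le|p-p'|$, and $h(p,p')=O((p-p')^2)$ on $[1/4,3/4]^2$.

### 3.2 Assumptions

- **Assumption (I).** $\Pr(Y=1\mid X=\mathbf x)=\eta_{\mathbf w_*}(\mathbf x)$, where $\eta_{\mathbf w}(\mathbf x)=g(\mathbf w^\top\mathbf x)$ and the *link* $g:\mathbb R\to[0,1]$ is nondecreasing.
- **Assumption (II).** $\mathbf w_*$ belongs to a bounded convex set $W$.

The learner knows $g$, $W$ and $\mathcal P_X$. It receives a pool of $nm$ independent instances, adaptively requests the labels of at most $n$ of them, and outputs a unit vector $\mathbf u$. Its error is $\|\mathbf w_*\|\,\|\bar{\mathbf w}_*-\mathbf u\|$. When $W$ is bounded away from the origin, this is equivalent to the criterion $\|\bar{\mathbf w}_*-\mathbf u\|$ of [24].

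Let $N_m(\varepsilon)$ be the least $n\ge1$ for which some learner has error at most $\varepsilon$ with probability at least $3/4$, for every $\mathbf w_*\in W$. Define $N_m^{\rm kn}(\varepsilon)$ in the same way for learners who are also told $\|\mathbf w_*\|$.

### 3.3 Justification for Assumption (I)

Let $\phi$ be convex and classification-calibrated, so that $\phi'(0)<0$ [4]. Suppose, as in [14, 24], that $\mathbf w_*^\top\mathbf x$ minimizes $\mathrm E\,\phi(Yf(X))$ over all measurable $f$. The first-order condition at each $\mathbf x$ gives Assumption (I) with

$$
g(t)=\frac{\phi'(-t)}{\phi'(t)+\phi'(-t)} .
$$

This function is nondecreasing on the interval of scores that can be optimal, and we extend it by $0$ and $1$. Its jumps come from kinks of $\phi$. The value at a jump matters only if $\mathcal P_X$ charges the corresponding hyperplane, in which case we regard that value as part of the model.

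Conversely, let $g$ be nondecreasing and continuous at $0$, with $g(-t)=1-g(t)$ and $1-g$ integrable at $+\infty$. Then

$$
\phi(t)=\int_t^\infty(1-g(s))\,ds \tag{1}
$$

is nonnegative, convex, $1$-Lipschitz and calibrated. The derivative of $\eta\phi(t)+(1-\eta)\phi(-t)$ is $g(t)-\eta$ almost everywhere, so $\phi$ has link $g$.

## 4 Algorithm

The algorithm maintains weights on far-apart pairs of candidates. In each round it replaces the weighted population by two representative vectors, and queries the instance that best distinguishes them.

Put $q=1/(32(d+1))$. For a finitely supported probability measure $\mu$ on $\mathbb R^d$, define the depth region

$$
K(\mu)=\{\mathbf z:\ \mu(H)\ge q\text{ for every closed halfspace }H\ni\mathbf z\}.
$$

This is a compact convex subset of the convex hull of the support of $\mu$. The following lemma, proved in Appendix A, supplies the representatives.

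**Lemma 1.** *Let $\lambda$ be a finitely supported symmetric distribution on pairs $(\mathbf v,\mathbf v')$ with $\Delta(\mathbf v,\mathbf v')>20\sqrt d\,\varepsilon$, and let $\mu$ be its marginal.*

*(a) There are $\mathbf z,\mathbf z'\in K(\mu)$ with $\Delta(\mathbf z,\mathbf z')>\varepsilon$.*

*(b) If $\mu$ is supported on a sphere centered at the origin, they can be chosen with $\|\mathbf z\|=\|\mathbf z'\|$.*

We next construct the candidates. Let $\Theta=W$ if the norm is unknown, and $\Theta=\{\mathbf w\in W:\|\mathbf w\|=\|\mathbf w_*\|\}$ if it is known. Fix $\delta\in(0,1/12]$ and put $\zeta=\delta/(nm)$.

The class $\{\eta_{\mathbf w}\}$ has pseudo-dimension at most $d$, because it is a nondecreasing function of a $d$-dimensional linear class [1, Chapter 11]. By Haussler's bound [15], its $r$-packing number in $L_1(\mathcal P_X)$ is at most $e(d+1)(2e/r)^d$. We can therefore partition $\Theta$ into cells of $L_1(\mathcal P_X)$-diameter at most $\zeta$, and choose a set $V$ of one representative per cell, with

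$$
|V|\le e(d+1)(4e/\zeta)^d. \tag{2}
$$

We choose each representative to have norm at least half the supremum of the norms in its cell. This construction is the only use of $\mathcal P_X$ in the algorithm.

Write $p_{\mathbf v}(y\mid\mathbf x)$ for the label distribution under $\mathbf v$, and $L_k(\mathbf v)=\prod_{j\le k}p_{\mathbf v}(y_j\mid\mathbf x_j)$.

**Algorithm 1: Active Learning with Two Deep Points**

1. Set $\mathcal E=\{(\mathbf v,\mathbf v')\in V^2:\Delta(\mathbf v,\mathbf v')>20\sqrt d\,\varepsilon\}$.
2. For $k=1,\dots,n$:
   - Let $\lambda_k$ be the distribution on $\mathcal E$ proportional to $(L_{k-1}(\mathbf v)L_{k-1}(\mathbf v'))^{1/4}$, with marginal $\mu_k$. If the total weight is zero, make an arbitrary query and go to the next round.
   - Obtain $\mathbf z_k,\mathbf z_k'\in K(\mu_k)$ from Lemma 1, using part (b) if the norm is known.
   - Among $m$ fresh instances, let $\mathbf x_k$ maximize $h(\eta_{\mathbf z_k}(\mathbf x),\eta_{\mathbf z_k'}(\mathbf x))$. Request its label $y_k$.
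3. Set $\theta=\delta/|V|$. Among the $\mathbf v\in V$ with $L_n(\mathbf v)\ge\theta\max_V L_n$, let $\hat{\mathbf v}$ have the largest norm.
4. Return the direction of $\hat{\mathbf v}$.

The queries need not lie near the decision boundary. The procedure is not computationally efficient in high dimension, and our claims concern labels and unlabeled examples only.

## 5 Analysis

We first introduce the two-point quantity and prove the characterization. We then use it to determine when the norm helps. The remaining proofs are in the appendices.

### 5.1 Basics

For independent $X_1,\dots,X_m\sim\mathcal P_X$, define

$$
J_m(\mathbf w,\mathbf w')=\mathrm E\max_{i\le m}h\big(\eta_{\mathbf w}(X_i),\eta_{\mathbf w'}(X_i)\big).
$$

By Minkowski's inequality, $\sqrt{J_m}$ satisfies the triangle inequality. With the convention $\inf\emptyset=1$, set

$$
\begin{aligned}
I_m(\varepsilon)&=\inf\{J_m(\mathbf w,\mathbf w'):\ \mathbf w,\mathbf w'\in W,\ \Delta(\mathbf w,\mathbf w')>\varepsilon\},\\
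I_m^{\rm kn}(\varepsilon)&=\inf\{J_m(\mathbf w,\mathbf w'):\ \mathbf w,\mathbf w'\in W,\ \Delta(\mathbf w,\mathbf w')>\varepsilon,\ \|\mathbf w\|=\|\mathbf w'\|\}.
\end{aligned}
$$

Because the link is monotone, any instance that distinguishes two deep points is informative about the whole population.

**Lemma 2.** *For $\mathbf z,\mathbf z'\in K(\mu)$, $\mathbf x\in\mathbb R^d$ and $p\in[0,1]$,*

$$
\mathrm E_{\mathbf v\sim\mu}\,h(\eta_{\mathbf v}(\mathbf x),p)\ge\frac q4\,h(\eta_{\mathbf z}(\mathbf x),\eta_{\mathbf z'}(\mathbf x)).
$$

*Proof.* By the triangle inequality for $\sqrt h$, one of the two points, say $\mathbf z$, satisfies $h(\eta_{\mathbf z}(\mathbf x),p)\ge\frac14h(\eta_{\mathbf z}(\mathbf x),\eta_{\mathbf z'}(\mathbf x))$. Suppose $\eta_{\mathbf z}(\mathbf x)\ge p$. The set $\{\mathbf v:\mathbf v^\top\mathbf x\ge\mathbf z^\top\mathbf x\}$ has mass at least $q$, and on it $h(\eta_{\mathbf v}(\mathbf x),p)\ge h(\eta_{\mathbf z}(\mathbf x),p)$. If $\eta_{\mathbf z}(\mathbf x)<p$, use the opposite halfspace. ∎

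### 5.2 Label Complexity for Arbitrary Distributions

**Theorem 1.** *There is a universal constant $C$ such that, under Assumptions (I) and (II), for every $\mathcal P_X$, $m\ge1$ and $\varepsilon>0$,*

$$
N_m(\varepsilon/2)\ge\frac1{22\,I_m(\varepsilon)},\qquad
N_m(42\sqrt d\,\varepsilon)\le\frac{Cd^2}{I_m(\varepsilon)}\log\frac{dm}{I_m(\varepsilon)} .
$$

*The same inequalities hold with $N_m^{\rm kn}$ and $I_m^{\rm kn}$ in place of $N_m$ and $I_m$.*

*Proof.* The lower bound is proved in Appendix B. For the upper bound, let $I>0$ denote $I_m(\varepsilon)$ or $I_m^{\rm kn}(\varepsilon)$, as appropriate. Run Algorithm 1 with

$$
n=\big\lceil C'd^2I^{-1}\log(dm/(\delta I))\big\rceil .
$$

By (2), a large enough universal $C'$ ensures

$$
n\ge\frac4{qI}\log\frac{|V|^3}{\delta^2}. \tag{3}
$$

We show that the error is at most $42\sqrt d\,\varepsilon$ with probability at least $1-3\delta$. Taking $\delta=1/12$ then proves the theorem.

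*Passing to a candidate.* Let $\mathbf v_*$ represent the cell of $\mathbf w_*$. We have $J_m(\mathbf w_*,\mathbf v_*)\le m\zeta=\delta/n<I$. When the norm is known, the two vectors also have equal length. The definition of $I$ therefore gives

$$
\Delta(\mathbf w_*,\mathbf v_*)\le\varepsilon. \tag{4}
$$

The labels of the entire pool under $\mathbf w_*$ and $\mathbf v_*$ can be coupled to agree with probability at least $1-nm\zeta=1-\delta$. At a cost of $\delta$, we may thus assume that $\mathbf v_*$ generates the labels.

*The potential.* Define

$$
\Phi_k=\sum_{(\mathbf v,\mathbf v')\in\mathcal E}\left(\frac{L_k(\mathbf v)L_k(\mathbf v')}{L_k(\mathbf v_*)^2}\right)^{1/4}.
$$

Condition on the past and on $\mathbf x_k$, and abbreviate $h_{\mathbf v}=h(\eta_{\mathbf v}(\mathbf x_k),\eta_{\mathbf v_*}(\mathbf x_k))$. The arithmetic–geometric mean inequality gives

$$
\mathrm E_{y_k}\left(\frac{p_{\mathbf v}\,p_{\mathbf v'}}{p_{\mathbf v_*}^2}\right)^{1/4}
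\le\frac12\,\mathrm E_{y_k}\left[\sqrt{\frac{p_{\mathbf v}}{p_{\mathbf v_*}}}+\sqrt{\frac{p_{\mathbf v'}}{p_{\mathbf v_*}}}\right]
=1-\frac{h_{\mathbf v}+h_{\mathbf v'}}2 .
$$

If $\Phi_{k-1}=0$, the potential stays zero. Otherwise its normalized terms are exactly $\lambda_k$, so Lemma 2 yields

$$
\mathrm E_{y_k}\Phi_k\le\Phi_{k-1}\big(1-\mathrm E_{\mathbf v\sim\mu_k}h_{\mathbf v}\big)
\le\Phi_{k-1}\Big(1-\frac q4\,h\big(\eta_{\mathbf z_k}(\mathbf x_k),\eta_{\mathbf z_k'}(\mathbf x_k)\big)\Big).
$$

Averaging over the $m$ fresh instances turns the last Hellinger term into $J_m(\mathbf z_k,\mathbf z_k')$. Both points lie in the convex hull of $V$, and hence in $W$. By Lemma 1 they are admissible in the definition of $I$, so $J_m(\mathbf z_k,\mathbf z_k')\ge I$. Using (3),

$$
\mathrm E\,\Phi_n\le|V|^2e^{-nqI/4}\le\delta\theta .
$$

Therefore $\Phi_n<\theta$ with probability at least $1-\delta$.

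*The output.* Each ratio $L_n(\mathbf v)/L_n(\mathbf v_*)$ has expectation at most one. By Markov's inequality and a union bound, $L_n(\mathbf v_*)\ge\theta\max_VL_n$ with probability at least $1-\delta$.

Suppose both events hold. Then $\|\hat{\mathbf v}\|\ge\|\mathbf v_*\|$ by Step 3. Moreover $(\mathbf v_*,\hat{\mathbf v})\notin\mathcal E$, since otherwise this pair alone would contribute at least $\theta^{1/4}\ge\theta$ to $\Phi_n$. The output $\mathbf u$ thus satisfies

$$
\|\mathbf v_*\|\,\|\bar{\mathbf v}_*-\mathbf u\|=\Delta(\mathbf v_*,\hat{\mathbf v})\le20\sqrt d\,\varepsilon .
$$

Since $\|\mathbf w_*\|\le2\|\mathbf v_*\|$, (4) and the triangle inequality bound the error by $2\varepsilon+40\sqrt d\,\varepsilon\le42\sqrt d\,\varepsilon$. ∎

**Remark.** Appendix F shows that the factor $\sqrt d$ is necessary up to $\sqrt{\log d}$, and that a factor $d\log m$ is necessary in the number of labels. It also shows that $W$ cannot be replaced by a sphere, so the hard pair for a known norm $R$ may have a smaller common length. Locally this difference is of second order. If $\mathbf w_*$ lies in a spherical cap of chordal radius $r\le R$, we may take $W$ to be the convex hull of the cap, and all lengths in $W$ then lie in $[R-r^2/(2R),R]$.

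### 5.3 When the Norm Does Not Help

The main example in [24] is an orthogonally invariant distribution. For such distributions, the norm is of essentially no use, whatever the loss.

**Corollary 1.** *Let $d\ge3$, let $\mathcal P_X$ be orthogonally invariant, and let $W=\{\mathbf w:\|\mathbf w\|\le R,\ w_1\ge R/2\}$. For every link and every $m$, writing $N=N_m^{\rm kn}(\varepsilon)$,*

$$
N_m(84\sqrt d\,\varepsilon)=O\big(d^2N\log(dmN)\big).
$$

*Proof.* By invariance, $J_m$ depends only on the two lengths and the angle. Take $\mathbf w,\mathbf w'\in W$ with $\|\mathbf w\|\le\|\mathbf w'\|$. Their angle $\vartheta$ is at most $2\pi/3$. Rotating $\mathbf w'$ about the axis $\mathbf w$ produces every angle with $\mathbf w'$ between $0$ and $\min\{2\vartheta,2\pi-2\vartheta\}\ge\vartheta$. Let $\mathbf w''$ be a rotated copy at angle $\vartheta$ from $\mathbf w'$. Then $J_m(\mathbf w,\mathbf w'')=J_m(\mathbf w,\mathbf w')$, so

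$$
J_m(\|\mathbf w'\|\bar{\mathbf w},\mathbf w')=J_m(\mathbf w'',\mathbf w')\le4J_m(\mathbf w,\mathbf w').
$$

The pair on the left lies in $W$, has equal lengths, and has separation at least $\Delta(\mathbf w,\mathbf w')$. Hence $I_m^{\rm kn}\le4I_m$. Now apply both halves of Theorem 1 at $2\varepsilon$. ∎

When the distribution fills a ball, the label complexity can be read from the modulus of continuity of the link,

$$
\omega_R(s)=\sup_{|t|\le R}h\big(g(t-s),g(t+s)\big).
$$

**Corollary 2.** *Let $W$ have nonempty interior, with all its norms in $[R_1,R_2]$, and let $0<R_0<R_1$. Suppose that $\mathcal P_X$ is supported on the unit ball and has a density bounded below there. There are $c,C>0$, independent of $g$ and $\varepsilon$, such that for small $\varepsilon$ and $m=\lceil C\varepsilon^{-d}\rceil$,*

$$
\frac1{22\,\omega_{R_2}(2\varepsilon)}\le N_m^{\rm kn}(\varepsilon)\le N_m(\varepsilon)\le\frac C{\omega_{R_0}(c\varepsilon)}\log\frac1{\varepsilon\,\omega_{R_0}(c\varepsilon)} .
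$$

*The first inequality holds for every $m$ and every distribution on the unit ball.*

**Remark.** The exponent $\kappa$ does not appear, because it describes the link only near zero. A jump anywhere in $[-R_0,R_0]$ gives $O(\log(1/\varepsilon))$ labels for every $\kappa$, without the norm. A Hölder continuous link forces polynomially many labels under every bounded distribution, even with the norm. This includes the logistic, exponential and truncated quadratic losses. Boundedness matters here: under a multivariate $t$ distribution, every nonconstant link admits $O(\log(1/\varepsilon))$ labels from a pool of polynomial size (Appendix C).

These lower bounds do not contradict the label bound of [24], because its logarithmic case never occurs.

**Proposition 1.** *Assume the hypotheses of [24, Theorem 6], recalled in Appendix D. Then the exponent $\alpha=\gamma\gamma_--\gamma\gamma_+/\kappa-1$ of that theorem is strictly positive.*

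The logarithmic bound in [24] requires $\alpha\le0$.

### 5.4 When the Norm Gives an Exponential Improvement

We now consider classifiers with an intercept. Let $X=(U,1)$, where $U$ is uniform on the unit ball of $\mathbb R^{d-1}$. Let $W$ be the ball of radius $1/100$ around $\mathbf w_0=\mathbf e_1+\frac12\mathbf e_d$. For $\kappa>1$, define

$$
g(t)=\frac12+\frac{\operatorname{sign}(t)}8\Big(\min\{|t|,1\}^{\kappa-1}+\mathbb 1(|t|>1)\Big)\qquad(|t|\le2),
$$

with $g=0$ below $-2$ and $g=1$ above $2$. Let $\phi$ be the convex Lipschitz loss given by (1).

**Theorem 2.** *Fix $d\ge2$ and $\kappa>1$, and put $\beta=\min\{\kappa-1,1\}$. Every $\mathbf w_*\in W$ minimizes the $\phi$-risk over all measurable functions and satisfies the Tsybakov condition with exponent $\kappa$. The excess binary risk of any $\mathbf w\neq\mathbf 0$ is of order $\|\bar{\mathbf w}-\bar{\mathbf w}_*\|^\kappa$. For small $\varepsilon$ and $m=\lceil C\varepsilon^{-(d-1)}\rceil$,*

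$$
N_m^{\rm kn}(\varepsilon)=O(\log(1/\varepsilon)),\qquad
c\,\varepsilon^{-2\beta}\le N_m(\varepsilon)\le C\varepsilon^{-2\beta}\log(1/\varepsilon),
$$

*where the constants depend only on $d$ and $\kappa$. The lower bound holds for every $m$. Passive learning needs $\Omega(1/\varepsilon)$ labels even with the norm.*

**Remark.** The example satisfies Assumptions (I)–(III) of [24]. For $1<\kappa\le2$, the rate without the norm is the Castro–Nowak rate $n^{-\kappa/(2\kappa-2)}$ in excess risk, up to a logarithm. With the norm, the excess risk decreases exponentially in $n$. The reason is geometric. Queries near the jump locate the hyperplane $\mathbf w_*^\top\mathbf x=1$ quickly, which determines all but one of the $d$ parameters. The norm determines the last one.

## 6 Conclusion

With a well-specified convex loss, actively learning the direction of a linear classifier is almost as easy as testing between two classifiers. Prior knowledge of the norm helps to the extent that it excludes the hardest pairs. It can give an exponential improvement for every $\kappa>1$, but not under orthogonal invariance, and not for Hölder links on bounded inputs. We leave open whether $d^2$ can be reduced to $d$ in Theorem 1, and which distributions admit an efficient algorithm with the same guarantee.

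## A Proof of Lemma 1

Write $K=K(\mu)$ and $s=4\sqrt d\,\varepsilon$. We use three facts.

**Spread.** *Every set of $\mu$-mass greater than $1/2$ contains a pair with $\Delta>5s$.* Indeed, by a union bound, a pair drawn from $\lambda$ has both members in the set with positive probability.

**Piercing.** *If $\mu(S)\ge1/32$, then $K$ meets the convex hull of $S\cap\operatorname{supp}\mu$.* The centerpoint theorem [21, Section 1.4], applied to $\mu(\cdot\mid S)$, gives a point such that every closed halfspace containing it has conditional mass at least $1/(d+1)$. This point lies in the stated convex hull and in $K$.

**Tube.** *Suppose that $K$ lies within distance $3\varepsilon/2$ of a line. Let $\pi(\mathbf w)$ be $\mathbf w$ minus its projection onto the line. Then $T=\{\mathbf w:\|\pi(\mathbf w)\|\le s\}$ has mass at least $2/3$.*

To prove this, take $\xi\in\{-1,1\}^d$. The convex set $\{\xi^\top\pi(\mathbf w)\ge s/2\}$ misses $K$, so by piercing it has mass less than $1/32$. For uniformly random $\xi$ and fixed $\mathbf y$, we have $\mathrm E(\xi^\top\mathbf y)^4\le3\|\mathbf y\|^4$. The Paley–Zygmund inequality and symmetry give $\Pr(\xi^\top\mathbf y\ge\|\mathbf y\|/2)\ge3/32$. Averaging over $\xi$ yields $\frac3{32}\mu(T^c)\le\frac1{32}$, as claimed.

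**Part (a).** Suppose that all pairs in $K$ have $\Delta\le\varepsilon$. Let $\mathbf u$ be the direction of a point of $K$ of largest norm. Every $\mathbf z\in K$ then satisfies $\big\|\mathbf z-\|\mathbf z\|\mathbf u\big\|\le\varepsilon$. Thus the tube fact applies to the line $\mathbb R\mathbf u$, and $K$ misses the halfspace $\{\mathbf u^\top\mathbf w\le-2\varepsilon\}$. Consequently

$$
S=T\cap\{\mathbf u^\top\mathbf w>-2\varepsilon\}
$$

has mass at least $2/3-1/32>1/2$.

Each $\mathbf w\in S$ lies within $\sqrt{s^2+4\varepsilon^2}\le5s/4$ of the ray $\mathbb R_+\mathbf u$. Hence $\|\mathbf w\|\,\|\bar{\mathbf w}-\mathbf u\|\le5s/2$. All pairs in $S$ therefore have $\Delta\le5s$, contradicting the spread fact.

**Part (b).** Let the sphere have radius $R$. Suppose that any two points of $K$ of equal length are at distance at most $\varepsilon$.

*Step 1: $K$ is close to a line.* The set $K$ contains no two-dimensional disc of radius greater than $\varepsilon/2$. If it contained such a disc with center $\mathbf c$, the continuous odd function $\mathbf y\mapsto\|\mathbf c+\mathbf y\|-\|\mathbf c-\mathbf y\|$ would vanish somewhere on the bounding circle, giving a forbidden pair.

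Take a line through two points that realize the diameter of $K$. A triangle of height $H$ over its longest side has inradius at least $H/3$. Hence $K$ lies within $3\varepsilon/2$ of this line, and $\mu(T)\ge2/3$. Let $t(\mathbf w)$ be the coordinate along the line.

*Step 2: the norm is monotone along $K$.* The set $\{(\mathbf z,\mathbf z')\in K^2:t(\mathbf z')-t(\mathbf z)>\varepsilon\}$ is convex, and $\|\mathbf z'\|-\|\mathbf z\|$ does not vanish on it. This difference therefore has constant sign. Reversing the line if necessary, we obtain

$$
\mathbf z,\mathbf z'\in K,\quad t(\mathbf z')-t(\mathbf z)>\varepsilon\quad\Longrightarrow\quad\|\mathbf z'\|<\|\mathbf z\|. \tag{5}
$$

*Step 3: three blocks.* Let $t_1$ be the smallest number with $\mu(T\cap\{t\le t_1\})\ge1/32$. Let $t_2$ and $t_3$ be the largest numbers with $\mu(T\cap\{t\ge t_2\})\ge2/32$ and $\mu(T\cap\{t\ge t_3\})\ge1/32$, respectively.

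The set $T\cap\{t_1\le t\le t_2\}$ has mass at least $2/3-3/32>1/2$. With $\sigma=t_2-t_1$, the spread fact gives $\sigma^2+4s^2>25s^2$, so $\sigma>4s$.

Each of the sets

$$
T\cap\{t\le t_1\},\qquad T\cap\{t_2\le t\le t_3\},\qquad T\cap\{t\ge t_3\}
$$

has mass at least $1/32$. By piercing, there are $\mathbf z^-,\mathbf z^0,\mathbf z^+\in K$ that are convex combinations of points of the sphere in these respective sets. Put $\tau=t(\mathbf z^0)\in[t_2,t_3]$. Since $\tau-\sigma/2\in[t_1,t_3]$, the segment from $\mathbf z^-$ to $\mathbf z^+$ contains a point $\mathbf p\in K$ with $t(\mathbf p)=\tau-\sigma/2$.

*Step 4: comparing lengths.* If a random vector $Z$ takes values on the sphere and in $T$, then

$$
R^2-\|\mathrm EZ\|^2=\operatorname{Var}t(Z)+\mathrm E\|\pi(Z)-\mathrm E\pi(Z)\|^2,
$$

and the last term lies in $[0,s^2]$.

A real random variable with mean $\rho$ and values in $[a,b]$ has variance at most $(\rho-a)(b-\rho)$. If its values avoid $(a,b)$, its variance is at least this quantity. Both claims follow by taking the expectation of $(t-a)(t-b)$.

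Apply the first claim to $\mathbf z^0$ with $[t_2,t_3]$, and the second to $\mathbf p$ with $(t_1,t_3)$:

$$
\begin{aligned}
R^2-\|\mathbf z^0\|^2&\le(\tau-t_2)(t_3-\tau)+s^2,\\
R^2-\|\mathbf p\|^2&\ge(\tau-t_2+\sigma/2)(t_3-\tau+\sigma/2)\ge(\tau-t_2)(t_3-\tau)+\sigma^2/4 .
\end{aligned}
$$

Since $\sigma>4s$, we get $\|\mathbf p\|<\|\mathbf z^0\|$. But $t(\mathbf z^0)-t(\mathbf p)=\sigma/2>\varepsilon$, which contradicts (5). ∎

## B Proof of the Lower Bound in Theorem 1

We apply Le Cam's method [18]. Fix $\mathbf w,\mathbf w'\in W$ with $\Delta(\mathbf w,\mathbf w')>\varepsilon$, and with equal lengths if the norm is known. No output has error at most $\varepsilon/2$ for both vectors. A successful learner must therefore produce output distributions at total variation distance at least $1/2$.

Condition on the pool and the learner's randomness. Let $h_i=h(\eta_{\mathbf w}(X_i),\eta_{\mathbf w'}(X_i))$, and let $D$ be the sum of the $n$ largest $h_i$. The learner is now a decision tree. By induction on its depth, the Hellinger affinity of the two transcript distributions is at least

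$$
\min_{\text{paths}}\ \prod_{i\text{ on the path}}(1-h_i)\ge1-D .
$$

Their total variation distance is thus at most $\sqrt{2D}$. Removing the conditioning gives $1/2\le\sqrt{2\,\mathrm ED}$.

Split the pool into $n$ blocks of size $m$, and rank the $h_i$, breaking ties at random. Given the ordered values, their positions are uniformly random. For $j\le n$, the $j$th largest value is the top-ranked one in its block with probability

$$
\prod_{l=1}^{j-1}\Big(1-\frac{m-1}{nm-l}\Big)\ge(1-1/n)^{n-1}\ge1/e .
$$

The expected sum of the block maxima is $nJ_m(\mathbf w,\mathbf w')$, so $\mathrm ED\le e\,nJ_m(\mathbf w,\mathbf w')$. It follows that $n\ge1/(8eJ_m(\mathbf w,\mathbf w'))$. Taking the infimum of $J_m$ over admissible pairs and using $8e<22$ completes the proof. ∎

## C Proof of Corollary 2

For $\mathbf w,\mathbf w'\in W$, write $\mathbf a=(\mathbf w+\mathbf w')/2\in W$ and $\mathbf b=(\mathbf w'-\mathbf w)/2$. The two scores at $\mathbf x$ are $\mathbf a^\top\mathbf x\pm\mathbf b^\top\mathbf x$. Let $\mathbf b_\perp$ be the component of $\mathbf b$ orthogonal to $\mathbf a$.

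**Lemma 3.** *Suppose that all norms in the convex set $W$ lie in $[R_1,R_2]$, with $R_1>0$.*

*(a) $\|\mathbf b_\perp\|\ge\frac{R_1}{2R_2}\Delta(\mathbf w,\mathbf w')$.*

*(b) Suppose $\mathbf a^\top\mathbf x_0=t$ and $|\mathbf b^\top\mathbf x_0|\ge2s$. If the ball of radius $s/R_2$ around $\mathbf x_0$ has probability at least $1/m$, then $J_m(\mathbf w,\mathbf w')\ge\frac12h(g(t-s),g(t+s))$.*

*Proof.* Let $\vartheta$ be the angle between $\mathbf w$ and $\mathbf w'$. Their segment meets the angle bisector at a point of norm at most $R_2\cos(\vartheta/2)$. Hence $\cos(\vartheta/2)\ge R_1/R_2$. Computing the area spanned by $\mathbf a$ and $\mathbf b$ gives

$$
\|\mathbf a\|\|\mathbf b_\perp\|=\tfrac12\|\mathbf w\|\|\mathbf w'\|\sin\vartheta
=\tfrac12\max\{\|\mathbf w\|,\|\mathbf w'\|\}\,\Delta(\mathbf w,\mathbf w')\cos(\vartheta/2).
$$

The maximum is at least $\|\mathbf a\|$, which proves (a).

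Throughout the ball in (b), one score is at most $t-s$ and the other is at least $t+s$. One of the $m$ instances falls in that ball with probability at least $1-1/e>1/2$. ∎

For the lower bound in the corollary, take $\mathbf a$ in the interior of $W$, and $\mathbf b\perp\mathbf a$ of length $2\varepsilon$. The vectors $\mathbf a\pm\mathbf b$ have equal lengths, separation $4\varepsilon$, and $J_m\le\omega_{R_2}(2\varepsilon)$. Theorem 1 gives the claim.

For the upper bound, take any pair with $\Delta>\varepsilon$ and any $|t|\le R_0$. Put $c_1=(1-R_0/R_1)/2$ and

$$
\mathbf x_0=t\,\mathbf a/\|\mathbf a\|^2\pm c_1\bar{\mathbf b}_\perp .
$$

Then $\|\mathbf x_0\|\le1-c_1$ and $\mathbf a^\top\mathbf x_0=t$. For one choice of sign, $|\mathbf b^\top\mathbf x_0|\ge c_1\|\mathbf b_\perp\|$. Balls of radius proportional to $\varepsilon$ around $\mathbf x_0$ have probability $\Omega(\varepsilon^d)$. Lemma 3 therefore gives $I_m(\varepsilon)\ge\frac12\omega_{R_0}(c\varepsilon)$ for $m\ge C\varepsilon^{-d}$. Apply Theorem 1 at $\varepsilon/(42\sqrt d)$. ∎

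For the multivariate $t$ distribution mentioned after the corollary, fix $s$ with $g(-s)<g(s)$ and take $\mathbf x_0=2s\,\mathbf b_\perp/\|\mathbf b_\perp\|^2$. This point has norm $O(1/\varepsilon)$, so a ball of constant radius around it has probability at least $\varepsilon^{O(1)}$. By Lemma 3, $I_m(\varepsilon)=\Omega(1)$ for some $m=\varepsilon^{-O(1)}$.

## D Proof of Proposition 1

Write $E(\mathbf w)$ for the excess binary risk, $P(\mathbf w)$ for the probability of disagreement with $\mathbf w_*$, and $r=\|\bar{\mathbf w}-\bar{\mathbf w}_*\|$. The hypotheses in [24] include the following:

- $\|X\|\le1$, the loss $\phi$ is convex and $L$-Lipschitz, and $\mathbf w_*$ minimizes both risks over all measurable functions.
- $E(\mathbf w)\ge\ell_-r^{\gamma_-}$, where $\ell_->0$ and $\gamma_-\ge\gamma_+>0$.
- $P(\mathbf w)\le C\,E(\mathbf w)^{1/\kappa}$.
- The $\psi$-transform of [4] satisfies $\psi(z)\ge a_0z^\gamma$ on $(0,1)$, and hence also at $1$ by continuity.

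Put $z=2\Pr(Y=1\mid X=\mathbf x)-1$ and $t=\mathbf w_*^\top\mathbf x$. For almost every $\mathbf x$, the score $t$ minimizes the conditional risk. Convexity and the Lipschitz bound give

$$
a_0|z|^\gamma\le\psi(|z|)\le\phi(0)-\frac{\phi(t)+\phi(-t)}2-\frac z2\big(\phi(t)-\phi(-t)\big)\le L|z||t| .
$$

For almost every $\mathbf w$, the excess risk is the integral of $|z|$ over the disagreement region. On that region $|t|\le\|\mathbf w_*\|r$.

If $\gamma\le1$, the displayed inequality forces $z=0$ on the disagreement region for small $r$. This contradicts $E(\mathbf w)\ge\ell_-r^{\gamma_-}$. So $\gamma>1$, and

$$
E(\mathbf w)\le C'r^{1/(\gamma-1)}P(\mathbf w)\le C''r^{1/(\gamma-1)}E(\mathbf w)^{1/\kappa}.
$$

Use the lower bound on $E(\mathbf w)$ and let $r\to0$. This gives $\gamma_-(1-1/\kappa)\ge1/(\gamma-1)$, and therefore

$$
\alpha\ge\gamma\gamma_-(1-1/\kappa)-1\ge\frac1{\gamma-1}>0. \qquad∎
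$$

## E Proof of Theorem 2

**The noise conditions.** For $\mathbf w\in W$, the score $\mathbf w^\top X$ has a uniformly bounded density and lies in $(-1,2)$. Only the jump at $+1$ is reached, and all label probabilities lie in $[1/4,3/4]$. Optimality for $\phi$ follows from Section 3.3.

We have $\Pr(|2\eta_{\mathbf w_*}(X)-1|\le z)=O(z^{1/(\kappa-1)})$, which gives the Tsybakov condition with exponent $\kappa$ [23]. The Bayes boundary passes through the interior of the ball, so the disagreement probability of $\mathbf w$ is of order $r=\|\bar{\mathbf w}-\bar{\mathbf w}_*\|$. The Tsybakov condition bounds the excess risk below by $\Omega(r^\kappa)$. On the disagreement region, $|2\eta_{\mathbf w_*}-1|=O(r^{\kappa-1})$, which gives the matching upper bound.

**A slice of the support.** Let $\nu$ be within $1/100$ of $\mathbf e_1\pm\frac12\mathbf e_d$, and set

$$
S_\nu=\{\mathbf x=(\mathbf u,1):\ \|\mathbf u\|\le0.9,\ \nu^\top\mathbf x=0\}.
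$$

This set has the form $\{\mathbf x_c+\mathbf y:\mathbf y\in F,\ \|\mathbf y\|\le\rho\}$, where $F$ is a subspace of dimension $d-2$, $\rho\ge1/2$, $\mathbf x_c\perp F$ and $\|\mathbf x_c\|\ge1$. Since $\nu^\perp=\mathbb R\mathbf x_c\oplus F$, every vector $\mathbf b$ satisfies

$$
\max_{\mathbf x\in S_\nu}|\mathbf b^\top\mathbf x|\ge\tfrac12\operatorname{dist}(\mathbf b,\mathbb R\nu). \tag{6}
$$

A small ball of radius $s$ around any $(\mathbf u,1)$ with $\|\mathbf u\|\le0.9$ has probability $\Omega(s^{d-1})$. This verifies the probability condition of Lemma 3(b) in each use below. We keep the notation $\mathbf a,\mathbf b$ of Appendix C.

**Known norm.** Take a pair of equal length with $\Delta>\varepsilon$, so that $\mathbf b\perp\mathbf a$ and $\|\mathbf b\|>\varepsilon/2$. Put $\nu=\mathbf a-\mathbf e_d$. Then $\mathbf a^\top\mathbf x=1$ on $S_\nu$.

The cosine of the angle between $\nu$ and $\mathbf a$ is $3/5$ when $\mathbf a=\mathbf w_0$, and at least $1/2$ throughout $W$. Since $\mathbf b\perp\mathbf a$, it follows that $\operatorname{dist}(\mathbf b,\mathbb R\nu)\ge\|\mathbf b\|/2$. By (6) and Lemma 3(b) with $t=1$,

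$$
I_m^{\rm kn}(\varepsilon)\ge\tfrac12h(5/8,3/4)\qquad\text{for }m\ge C\varepsilon^{-(d-1)}.
$$

Theorem 1 gives $N_m^{\rm kn}(\varepsilon)=O(\log(1/\varepsilon))$.

**Unknown norm: lower bound.** For small $\ell>0$, compare $\mathbf w_0$ with $\mathbf w'=\mathbf w_0+\ell(\mathbf w_0-\mathbf e_d)$. Their separation is of order $\ell$, because $\mathbf w_0-\mathbf e_d$ is not parallel to $\mathbf w_0$. On the support,

$$
\mathbf w'^\top\mathbf x-1=(1+\ell)(\mathbf w_0^\top\mathbf x-1).
$$

The two scores thus lie on the same side of the jump and differ by $O(\ell)$. On each side, $g$ is $\beta$-Hölder. Hence $J_m(\mathbf w_0,\mathbf w')=O(\ell^{2\beta})$ for every $m$. Take $\ell$ to be a large enough multiple of $\varepsilon$ and apply Theorem 1.

**Unknown norm: upper bound.** Take any pair with $\Delta>\varepsilon$.

If $\kappa\le2$, apply (6) with $\nu=\mathbf a$, followed by both parts of Lemma 3 with $t=0$. This gives $J_m=\Omega(\varepsilon^{2(\kappa-1)})$.

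If $\kappa>2$, some $\mathbf x_0=(\mathbf u,1)$ with $\|\mathbf u\|\le1/10$ satisfies $|\mathbf b^\top\mathbf x_0|\ge\|\mathbf b\|/10>\varepsilon/20$. Its score $\mathbf a^\top\mathbf x_0$ lies in $[1/3,2/3]$, and $g'$ is bounded below near this interval. Lemma 3(b) gives $J_m=\Omega(\varepsilon^2)$.

In both cases, Theorem 1 gives the stated upper bound.

**Passive learning.** Take a pair of equal length at distance $2\varepsilon$, and put $Z=\mathbf w^\top X$. Since $g$ is monotone and $Z$ has bounded density,

$$
J_1(\mathbf w,\mathbf w')\le\mathrm E\big[g(Z+3\varepsilon)-g(Z-3\varepsilon)\big]=O(\varepsilon).
$$

The lower bound in Theorem 1 completes the proof. ∎

## F More Discussion about the Factors in Theorem 1

In the following examples, $X$ is uniform on the unit sphere.

**The factor $d\log m$.** Let $g(t)=\mathbb 1(t\ge0)$, and let $W$ be a ball of radius $1/2$ around a unit vector. Two vectors at angle $\vartheta$ disagree with probability $\vartheta/\pi$. Hence $I_m(\varepsilon)\ge1/2$ for $m=\lceil C/\varepsilon\rceil$. Each label supplies at most one bit, so the packing argument of [17] requires $\Omega(d\log(1/\varepsilon))$ labels as $\varepsilon\to0$, even with the norm.

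**The factor $\sqrt d$.** Use the link of the hinge loss, which equals $0$, $1/2$ and $1$ on $t<-1$, $|t|\le1$ and $t>1$, respectively. Put $n=d^4$ and $R=\sqrt{d/(2\log(20n))}$, and let $W$ be the ball of radius $R$ around the origin.

If $\Delta(\mathbf w,\mathbf w')>4$, then at the unit vector along $\bar{\mathbf w}'-\bar{\mathbf w}$ the two scores are below $-2$ and above $2$. Within distance $1/R$ of this vector, the labels are deterministic and opposite. Thus $I_m(4)\ge1/2$ for $m=\lceil(CR)^d\rceil$. The label bound in Theorem 1 is then $O(d^3\log d)$, which is less than $n$ for large $d$.

Now draw $\mathbf w_*$ uniformly from the sphere of radius $R$. Couple any learner with a run in which all labels are fair coins. The queries in that run are independent of $\mathbf w_*$, and each has $|\mathbf w_*^\top\mathbf x|>1$ with probability at most $2e^{-d/(2R^2)}=1/(10n)$. The runs therefore agree with probability at least $9/10$. With probability at least $2/5$, the output has nonpositive inner product with $\mathbf w_*$, and so has error greater than $R$. Thus $42\sqrt d$ cannot be replaced by $o(\sqrt{d/\log d})$.

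**Convexity of $W$.** Keep the hinge link, fix $d$ and a small $\varepsilon$, and replace $W$ by the sphere of radius $1+\xi$. As $\xi\to0$, the informative instances for each $\mathbf w$ form two caps of total probability $\Theta(\xi^{(d-1)/2})$. Hence $I_m^{\rm kn}(\varepsilon)=\Omega(1)$ for some $m=\xi^{-O(d)}$, and the upper bound of Theorem 1 would be $O(\log(1/\xi))$. The preceding coupling shows that $\Omega(\xi^{-(d-1)/2})$ labels are needed.
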